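\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_{T,k}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Forest Sparsity without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the forest sparsity theorem of Chen, Li and Huang. The theorem says that $\mathcal{O}(Tk+\log(N/k))$ sub-Gaussian measurements nearly preserve the norm of all data whose $T$ channels, each of length $N$, are supported on a common subtree of size $k$. The usual proof builds a net in every subspace, bounds its size and controls the approximation error. We replace these steps by the parallelogram law: if one vector is badly distorted, then so is a $2^{-Tk-2}$ fraction of a ball. The proof is self-contained and has no case distinction. It shows that $\mathcal{O}(\delta^{-2}(Tk+t))$ measurements give distortion $\delta$ with probability at least $1-e^{-t}$. Changing the ball gives the energy-dependent bound for block-diagonal matrices. We also show that a constant described as absolute in the original statement has to depend on $\delta$.
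\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovery} guarantees in compressive sensing usually rest on the restricted isometry property (RIP), which asks the measurement matrix to nearly preserve the norm of every signal in a model. For a random matrix and one fixed signal, this is a Chernoff bound. The work in an RIP proof is to pass from one signal to all of them.

\subsection{Standard Sparsity and Proofs}

Baraniuk, Davenport, DeVore and Wakin \cite{bddw} made this passage by covering the unit sphere of each coordinate subspace with a finite net. Blumensath and Davies \cite{bd} applied the method to general unions of subspaces. Its simplest version known to us uses a $1/4$-net with $9^d$ points in dimension $d$ \cite[Ch.~4]{vershynin}. Two other routes are available for sub-Gaussian matrices. Dirksen \cite{dirksen} derives the RIP from generic chaining. Zhivotovskiy \cite[Prop.~2]{zhivotovskiy}, building on work of Catoni and Oliveira, treats a subspace by the variational formula for relative entropy.

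\subsection{Structured Sparsity and Proofs}

Structure reduces the number of subspaces. For tree sparsity they are counted by Catalan-type numbers, and $\mathcal{O}(k)$ measurements suffice \cite{bd,bcdh,ct}. Chen, Li and Huang \cite{clh} introduced \emph{forest sparsity}, in which $T$ channels share one subtree as their support. Their main result \cite[Thm.~3]{clh} inserts a two-case count of subtrees into the theorem of \cite{bd}. They treat block-diagonal matrices by a separate net argument, based on the concentration inequality of \cite{park}. For standard and group sparsity, such matrices have been analyzed through suprema of chaos processes \cite{eftekhari,koep}.

\subsection{The Three-Point Argument}

The distortion $q(x)=\|Ax\|_2^2-\|x\|_2^2$ is a quadratic form, so it obeys the parallelogram law
\begin{equation}
q(v)=2q\Big(\frac{u+v}{2}\Big)+2q\Big(\frac{u-v}{2}\Big)-q(u). \label{eqn:three}
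\end{equation}
Suppose that $|q(v)|>\delta$ for one vector $v$ in the unit ball. Then for \emph{every} $u$ in the ball, $|q|$ exceeds $\delta/5$ at one of the three points on the right. Hence the badly distorted vectors fill a definite share of the volume. Their expected share is controlled by the Chernoff bound for one signal, and comparing the two proves the RIP.

Our contribution is this argument, which we have not seen used for the RIP. The order of the resulting bound for dense matrices is not new: it also follows from \cite[Cor.~5.4]{dirksen} or \cite[Thm.~4.6.1]{vershynin} and a count of subtrees. The argument has several relatives. Bounding a random function by showing that it is large on a set of definite measure goes back to Salem and Zygmund; see \cite[Ch.~6]{kahane}. Deterministic estimates of this kind for polynomials appear in \cite{bg,barvinok}. Computing a polynomial at a given point from its values at random points is the idea of random self-reduction \cite{lipton}. The closest proof is that of \cite{zhivotovskiy}, which also averages over balls and pays a ratio of volumes.

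\subsection{Paper Organization}

Section \ref{sec:rel} fixes the definitions and recalls the theorem of \cite{clh}. Section \ref{sec:for} states our bounds and checks that they contain it. Section \ref{sec:met} proves the three-point lemma and compares it with earlier methods, and Section \ref{sec:con} concludes. The appendices contain the remaining proofs.

\section{Background and Related Work}\label{sec:rel}

Throughout, $0<\delta<1$, $t>0$ and $1\le k\le N$.

\textbf{Definition 1: ($\mathcal{A}$-RIP)} \emph{A matrix $A$ has the RIP on a set $\mathcal{A}$, with constant $\delta$, if $q(x)=\|Ax\|_2^2-\|x\|_2^2$ satisfies $|q(x)|\le\delta\|x\|_2^2$ for every $x\in\mathcal{A}$.}

\textbf{Definition 2: (Sub-Gaussian matrix)} \emph{A random matrix $A$ with $m$ rows is $\kappa$-sub-Gaussian if the rows $a_1,\dots,a_m$ of $\sqrt{m}A$ are independent and, for every unit vector $x$,}
\begin{equation}
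\E\langle a_r,x\rangle^2=1,\qquad \E\exp(\langle a_r,x\rangle^2/\kappa)\le 2. \label{eqn:subg}
\end{equation}

Jensen's inequality gives $\kappa>1$. The definition includes all matrices with independent, normalized sub-Gaussian entries, and $\kappa=8/3$ serves for Gaussian and Bernoulli matrices.\footnote{Let the entries $\xi$ of $\sqrt{m}A$ be independent, with mean $0$, variance $1$ and $\E e^{s\xi}\le e^{\sigma^2s^2/2}$ for all $s$. Then $Y=\langle a_r,x\rangle$ has the same three properties. With an independent standard normal $g$ and $\kappa=8\sigma^2/3$, the usual linearization gives $\E e^{Y^2/\kappa}=\E e^{\sqrt{2/\kappa}\,gY}\le\E e^{3g^2/8}=2$.}

Fix an orthogonal transform $\Phi\in\R^{N\times N}$ whose coefficients are indexed by a rooted tree with at most $D$ children per node. For wavelets, $D=2$ for signals and $D=4$ for images. As in \cite{clh}, a \emph{subtree} is a set of nodes that contains all ancestors of its members. We write $x=[x_1;\dots;x_T]\in\R^{TN}$ for data with channels $x_i\in\R^N$.

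\textbf{Definition 3: (Forest-sparse data \cite{clh})} \emph{For a subtree $\Omega$ with $k$ nodes, let $V_\Omega$ be the $Tk$-dimensional space of all $x$ such that every $\Phi x_i$ vanishes outside $\Omega$. The set $\F$ is the union of these spaces.}

The theorem to be reproved is the following. Its explicit form is the one for binary trees.

\textbf{Theorem 1: (\cite[Thm.~3]{clh})} \emph{A sub-Gaussian matrix $A\in\R^{TM\times TN}$ has the $\F$-RIP with constant $\delta$, with probability at least $1-e^{-t}$, provided that}
\begin{equation}
TM\ge\frac{2}{c_1\delta}\Big(\ell+Tk\ln\frac{12}{\delta}+\ln2+t\Big), \label{eqn:clh}
\end{equation}
\emph{where $\ell=k+\ln(N/(k+1))$ if $k\le\lfloor\log_2N\rfloor$, and $\ell=k\ln4+\ln(c_2N/k)$ otherwise.}

In \cite{clh}, $c_1$ is called an absolute constant. However, the underlying bound for unions of subspaces has $\delta^2$ in the denominator, as stated in \cite[Thm.~1]{bcdh}. Thus $c_1$ should be proportional to $\delta$, with a factor depending on the ensemble, and this is the form that we prove. The distinction is immaterial when $\delta$ is bounded away from zero. Proposition 1 below shows that a single $c_1$ for all $\delta$ is impossible, whatever matrix is used.

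\section{Forest Sparsity}\label{sec:for}

We prove the following bound, which covers all $k$ and all branching numbers at once.

\textbf{Theorem 2:} \emph{A $\kappa$-sub-Gaussian matrix $A\in\R^{m\times TN}$ has the $\F$-RIP with constant $\delta$, with probability at least $1-e^{-t}$, provided that}
\begin{equation}
m\ge\frac{100\kappa^2}{\delta^2}\big((Tk+Dk+3)\ln2+t\big). \label{eqn:dense}
\end{equation}

Theorem 2 contains both cases of Theorem 1. Take $m=TM$, $D=2$, $c_1=\delta/(50\kappa^2)$ and $c_2=1$, so that the leading factors in (\ref{eqn:clh}) and (\ref{eqn:dense}) agree. We have $\ell\ge k$, because $N\ge2^k\ge k+1$ in the first case and $N\ge k$ in the second. Since $16<6e$,
\begin{equation}
2^{Tk+2k+3}\le2\cdot16^k\,2^{Tk}\le2e^k\,12^{Tk}\le 2e^{\ell}(12/\delta)^{Tk}. \label{eqn:compare}
\end{equation}
Taking logarithms shows that (\ref{eqn:clh}) implies (\ref{eqn:dense}).

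Next, suppose that each channel is measured by its own matrix. The bound of \cite[Thm.~4]{clh} then depends on how the energy is spread over the channels, through the quantities
\begin{equation}
\Gamma_2(x)=\frac{\|x\|_2^4}{\sum_i\|x_i\|_2^4},\qquad
\Gamma_\infty(x)=\frac{\|x\|_2^2}{\max_i\|x_i\|_2^2}
\end{equation}
taken from \cite{park}. Both lie in $[1,T]$. As they vary with $x$, we state the result uniformly over all data for which they are at least given levels.

\textbf{Theorem 3:} \emph{Let $A$ be block-diagonal with $T$ independent $\kappa$-sub-Gaussian blocks of size $M\times N$. Let $\gamma_2,\gamma_\infty\in[1,T]$, $\eta=\delta/(10\kappa)$ and $W=\min(\eta^2\gamma_2,\eta\gamma_\infty)$. If}
\begin{equation}
TM\ge\frac{T}{W}\big((Tk+Dk+3)\ln2+t\big), \label{eqn:block}
\end{equation}
\emph{then, with probability at least $1-e^{-t}$, $A$ has the RIP with constant $\delta$ on the set of all nonzero $x\in\F$ with $\Gamma_2(x)\ge\gamma_2$ and $\Gamma_\infty(x)\ge\gamma_\infty$.}

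By (\ref{eqn:compare}), this gives the bound of \cite[Thm.~4]{clh}, with its three constants equal to $2$, $1/(10\kappa)$ and $1$. The choice $\gamma_2=\gamma_\infty=1$ covers all of $\F$. The choice $\gamma_2=\gamma_\infty=T$ covers data with equal channel energies, and (\ref{eqn:block}) is then the same as (\ref{eqn:dense}).

Finally, we justify the correction to $c_1$.

\textbf{Proposition 1:} \emph{Take the complete binary tree with $N=2^h-1$ nodes, $h\ge3$. Let $k=2h$ and $\delta=(2TN)^{-1/2}$. Every matrix that has the $\F$-RIP with constant $\delta$ has at least $TN/2$ rows.}

With $c_1$, $c_2$, $T$ and $t$ fixed, (\ref{eqn:clh}) would ask for only $\mathcal{O}(\sqrt{N}\log^2N)$ rows in this example.

\section{Method}\label{sec:met}

The following lemma moves the maximum outside the probability. It assumes nothing about the distribution of the quadratic form.

\textbf{Lemma 1: (Three-point lemma)} \emph{Let $B$ be the closed unit ball of any norm on a real $d$-dimensional space, and let $q$ be a random quadratic form on that space. Then}
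\begin{equation}
\Prob\Big(\max_{x\in B}|q(x)|>\delta\Big)\le2^{d+2}\,\sup_{x\in B}\Prob\big(|q(x)|>\delta/5\big).
\end{equation}

\emph{Proof.} Normalize volume so that $\vol B=1$, and let $S=\{x\in B:|q(x)|>\delta/5\}$. Suppose that $|q(v)|>\delta$ for some $v\in B$. For each $u\in B$, the points $u$ and $(u\pm v)/2$ lie in $B$, and by (\ref{eqn:three}) one of them lies in $S$. Therefore
\[
B\subseteq S\cup(2S-v)\cup(2S+v),\qquad\text{so}\qquad 1\le(1+2\cdot2^d)\vol S\le 2^{d+2}\vol S.
\]
By Markov's inequality and Fubini's theorem, this has probability at most
\[
2^{d+2}\,\E\vol S=2^{d+2}\int_B\Prob\big(|q(x)|>\delta/5\big)\,dx. \tag*{$\blacksquare$}
\]

Theorem 2 follows by applying the lemma in each $V_\Omega$ (Appendix A). Like the other elementary proofs, ours needs a scalar concentration estimate and a count of subtrees. Table \ref{tab:steps} lists what each proof needs in addition.

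\begin{table}[h!]
\caption{Steps from one vector to a whole subspace}\label{tab:steps}
\centering
\begin{tabular}{lp{0.62\textwidth}}
\hline
Proof & Steps\\
\hline
Nets \cite{bddw,bd,vershynin} & Construct a net; bound its size by packing balls; take a union bound over it; approximate an extremal vector and absorb the error\\
Chaining \cite{dirksen} & Estimate covering numbers at all scales; bound the entropy integral; apply a generic chaining theorem\\
Variational \cite{zhivotovskiy} & Establish entropy duality; choose priors and posteriors on pairs of balls; compute their divergence; bound exponential moments of bilinear forms\\
Three points & Apply (\ref{eqn:three}); use $\vol(2S)=2^d\vol S$; take expectations\\
\hline
\end{tabular}
\end{table}

The saving comes from the fact that (\ref{eqn:three}) is exact. There is no approximation error and no scale to choose, and $v$ need not be extremal. The cost is a numerical factor: a $1/4$-net gives $9^d$ and $\delta/2$ in place of $2^{d+2}$ and $\delta/5$, which leads to a smaller constant in (\ref{eqn:dense}).

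Allowing an arbitrary norm settles the block-diagonal case as well. The proof in \cite{clh} uses the values of $\Gamma_2$ and $\Gamma_\infty$ of the signal at every point of a Euclidean net, although those points have different channel energies. In Appendix B we instead choose $B$ so that one tail bound holds at all of its points.

\section{Conclusion}\label{sec:con}

We have derived the forest sparsity theorem from the parallelogram law, a Chernoff bound and a binary encoding of subtrees. The same argument handles dense and block-diagonal matrices. It gives explicit constants, and it needs neither the term $\log(N/k)$ nor the factor $\log(1/\delta)$ of the original bounds.

\appendices

\section{Proof of Theorem 2}

We first record Bernstein's inequality in the form that we need. It is classical, and the proof is included for completeness.

\textbf{Lemma 2:} \emph{Let $\xi_1,\dots,\xi_n$ be independent, with $\E\xi_r^2=1$ and $\E e^{\xi_r^2/\kappa}\le2$. Let $Z=\sum_rw_r(\xi_r^2-1)$, where $\sum_rw_r^2\le1/\alpha$ and $0\le w_r\le1/\beta$. Then, for every $\eta>0$,}
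\begin{equation}
\Prob(|Z|>2\kappa\eta)\le2e^{-\min(\alpha\eta^2,\,\beta\eta)}.
\end{equation}

\emph{Proof.} For $X\ge0$ and $|s|\le1$, comparing power series gives $e^{sX}\le1+sX+s^2(e^X-1)$. Hence $\E e^{s\xi_r^2/\kappa}\le1+s/\kappa+s^2\le e^{s/\kappa+s^2}$. Put $\lambda=\min(\alpha\eta,\beta)$ and $s=\pm\lambda w_r$. Multiplying over $r$ gives $\E e^{\pm\lambda Z/\kappa}\le e^{\lambda^2/\alpha}\le e^{\lambda\eta}$. By Markov's inequality, $\Prob(\pm Z>2\kappa\eta)\le e^{-\lambda\eta}$. \hfill$\blacksquare$

\emph{One vector.} If $0<\|x\|_2\le1$, then $q(x)$ is the sum $Z$ with $\xi_r=\langle a_r,x\rangle/\|x\|_2$ and $w_r=\|x\|_2^2/m$. Lemma 2 with $\alpha=\beta=m$ and $\eta=\delta/(10\kappa)<1$ gives
\[
\Prob(|q(x)|>\delta/5)\le2e^{-m\eta^2}.
\]
This also holds for $x=0$.

\emph{Subtrees.} We use the standard level-order encoding \cite{jacobson}. Traverse $\Omega$ breadth-first from the root, and at each of its $k$ nodes write $D$ bits saying which children belong to $\Omega$. The resulting string determines $\Omega$, so there are at most $2^{Dk}$ subtrees with $k$ nodes.

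\emph{All vectors.} If the $\F$-RIP fails, then $|q|>\delta$ somewhere in the Euclidean unit ball of some $V_\Omega$. By Lemma 1 with $d=Tk$, this has probability at most
\[
2^{Dk}\cdot2^{Tk+2}\cdot2e^{-m\eta^2},
\]
which is at most $e^{-t}$ by (\ref{eqn:dense}). \hfill$\blacksquare$

\section{Proof of Theorem 3}

Replace the Euclidean unit ball of $V_\Omega$ by
\[
B_\Omega=\Big\{x\in V_\Omega:\ \sum_i\|x_i\|_2^4\le1/\gamma_2,\ \ \max_i\|x_i\|_2^2\le1/\gamma_\infty\Big\}.
\]
This is an intersection of two norm balls centered at zero, so it is the unit ball of a norm. It contains every $x\in V_\Omega$ with $\|x\|_2=1$, $\Gamma_2(x)\ge\gamma_2$ and $\Gamma_\infty(x)\ge\gamma_\infty$. Since $\Gamma_2$ and $\Gamma_\infty$ are invariant under scaling, it suffices to have $|q|\le\delta$ on every $B_\Omega$.

Let $a_{ir}$ be $\sqrt{M}$ times the $r$-th row of the $i$-th block. Then
\[
q(x)=\sum_{i:\,x_i\ne0}\ \sum_{r=1}^M\frac{\|x_i\|_2^2}{M}\Big(\frac{\langle a_{ir},x_i\rangle^2}{\|x_i\|_2^2}-1\Big).
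\]
For $x\in B_\Omega$, Lemma 2 applies with $\alpha=M\gamma_2$ and $\beta=M\gamma_\infty$, and gives $\Prob(|q(x)|>\delta/5)\le2e^{-MW}$. By Lemma 1 and the count of subtrees, the failure probability is at most $2^{Dk}\cdot2^{Tk+2}\cdot2e^{-MW}$. This is at most $e^{-t}$ by (\ref{eqn:block}). \hfill$\blacksquare$

\section{Proof of Proposition 1}

We use the rank argument behind the Welch bound \cite{welch}. Let $n=TN$, and let $A\in\R^{m\times n}$ have the $\F$-RIP. Let $e_1,\dots,e_n$ be the orthonormal basis obtained by placing one column of $\Phi^{-1}$ in one channel, and let $H$ be the symmetric matrix of $q$ in this basis.

Two paths from the root contain fewer than $2h$ nodes, and $2h\le N$, so their union extends to a subtree with $k$ nodes. Thus any two basis vectors lie in a common $V_\Omega$. We have $H_{jj}=q(e_j)$ and, for $j\ne l$,
\[
2H_{jl}=q\Big(\frac{e_j+e_l}{\sqrt2}\Big)-q\Big(\frac{e_j-e_l}{\sqrt2}\Big).
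\]
Hence every entry of $H$ is at most $\delta$ in absolute value. On the other hand, $H$ represents $A^{\mathsf{T}}A-I$, so it has the eigenvalue $-1$ with multiplicity at least $n-m$. Therefore
\[
n-m\le\operatorname{tr}H^2=\sum_{j,l}H_{jl}^2\le n^2\delta^2=n/2. \tag*{$\blacksquare$}
\]

\end{document}
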